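# On a Short Proof of the Complexity Bounds for Synchronous, Randomized, and Asynchronous Best-Response Schemes in Stochastic Nash Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Nash game in which every player minimizes a convex expected cost over a compact set. Lei, Shanbhag, Pang, and Sen bounded the number of projected stochastic gradient steps that inexact proximal best-response (BR) schemes need to reach an $\epsilon$-Nash equilibrium. Their proof combines a contraction theorem for the exact BR map with an error analysis of the inner solver. We give a shorter proof that does not use the BR map. The inner solver is a projected running average, and one telescoping inequality, in the manner of Blackwell's approachability argument, shows that it approaches a ball centered at the equilibrium. This estimate yields the bounds, with their explicit constants, for (i) the synchronous, (ii) the randomized, and (iii) the asynchronous scheme. It also shows that the asynchronous scheme needs only $\mathcal O(1/\epsilon^2)$ steps when its inexactness parameter is close enough to one.

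## 1 Introduction

Best-response schemes are a natural way to compute a Nash equilibrium (NE): each player repeatedly optimizes against the strategies it last observed. Facchinei and Pang [2] showed that the proximal BR map is a contraction under a condition on a matrix $\Gamma$ built from second derivatives of the costs. When the costs are expectations, this map cannot be evaluated exactly. Lei, Shanbhag, Pang, and Sen [1] replaced each evaluation by a run of stochastic approximation (SA) of geometrically growing length. Their main theorem bounds the total number of projected stochastic gradient (SG) steps by $\mathcal O((\sqrt N/\epsilon)^{2+\delta})$ for $N$ players, and they extended it to randomized and asynchronous updates. Later linearly convergent BR schemes, based on variable sample sizes [3] or Moreau smoothing [4], are analyzed on the same plan. For instance, [4] proves a contraction theorem and an inner error bound, and refers to [1] for the rate.

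**Challenge and motivation:** That plan passes through the exact best response, a point that the algorithm never computes and that does not appear in the final bound. It therefore needs two separate results. The contraction theorem, which [1] imports from [2], compares the best response with the equilibrium. An induction based on strong convexity compares the SA iterate with the best response. We compare the SA iterate with the equilibrium directly, without loss in the constants.

**An approachability approach:** The inner iterates do not converge to the equilibrium strategy, so we measure their distance to a ball around it. With the steplength of [1], the iterates are projected running averages. The corresponding row of $\Gamma$ gives exactly the radius at which Blackwell's half-space condition [5] can be verified. His recursion for the squared distance then telescopes. The recursion is due to Blackwell and is proved in full below. To our knowledge, this use of it is new.

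**Contributions:** Table 1 lists the results. Statements of [1] are numbered as in its arXiv version.

*(i) Synchronous scheme.* Lemma 1 replaces both the contraction theorem and the SA error bound [1, Lemma 3]. The main theorem then follows from the triangle inequality and a geometric sum, as in [1].

*(ii) Randomized scheme.* The same lemma applies in a weighted norm. This norm is taken from [1]; see also Combettes and Pesquet [6].

*(iii) Asynchronous scheme.* The induction over epochs in [1, Appendix C], with its nested cases, is replaced by looking back to a player's last update. This step follows classical arguments for maximum-norm contractions [7] and is close to the sequence lemmas of Feyzmahdavian and Johansson [8, Section 3.1].

| Update scheme | SG steps per player | In [1] | Here |
|---|---|---|---|
| Synchronous | $\mathcal O((\sqrt N/\epsilon)^{2+\delta})$ and $\mathcal O(N/\epsilon^2)$ | Theorem 1, Corollary 1 | Theorem 1, Corollary 1 |
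| Randomized | $\mathcal O((\sqrt N/\epsilon)^{2\ln\tilde\eta_0/\ln\tilde\eta+\delta})$ | Theorem 2 | Theorem 2 |
| Asynchronous | $\mathcal O((1/\epsilon)^{2B_1(1+\lceil B_2/B_1\rceil)+\delta})$ | Theorems 3, 4(a) | Theorem 3 |
| Cyclic | $\mathcal O((1/\epsilon)^{2(1+\lceil B_2/N\rceil)+\delta})$ | Corollary 3, Theorem 4(b) | Theorem 3 |
| Asynchronous, $\eta$ near 1 | $\mathcal O(1/\epsilon^2)$ | not stated | Corollary 2 |

*Table 1: Summary of results.*

The proofs in [1] use two conditions that its statements leave implicit, one on a random starting point and one on random delays. We recover its constants under these conditions. Without them, we prove the same bounds for all sufficiently small $\epsilon$, and for all $\epsilon$ with larger constants (Remarks 2 and 4).

**Organization:** Section 2 describes the game and the inner solver. Sections 3, 4, and 5 treat the three schemes, Section 6 comments on recourse, and Section 7 concludes.

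**Notations:** $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\Pi_X$ is the Euclidean projection onto $X$. We write $s_+=\max\{s,0\}$. Inequalities between vectors hold componentwise.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem statement

Player $i\in\{1,\dots,N\}$ minimizes $f_i(x_i,x_{-i})=\mathbb E[\psi_i(x_i,x_{-i};\xi)]$ over $x_i\in X_i$, given the rivals' strategies $x_{-i}$. Put $X=\prod_iX_i$ and $F_i=\nabla_{x_i}f_i$. The setting is that of [1].

**Assumption 1.** For each $i$:

(a) $X_i$ is nonempty, compact, and convex, with diameter $D_{X_i}$.

(b) $f_i$ is convex and twice continuously differentiable in $x_i$, and the following constants are well defined and finite:
$$\zeta_i=\inf_{x\in X}\lambda_{\min}\big(\nabla^2_{x_i}f_i(x)\big)\ge0,\qquad \zeta_{ij}=\sup_{x\in X}\|\nabla^2_{x_ix_j}f_i(x)\|\quad(j\ne i).$$

(c) For $x\in X$, the sampled gradient $\nabla_{x_i}\psi_i(x;\xi)$ has mean $F_i(x)$ and mean squared norm at most $M_i^2$, where $M_i>0$.

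By (b), $F_i$ is $\zeta_i$-strongly monotone in $x_i$ and $\zeta_{ij}$-Lipschitz in $x_j$. The equilibria are the fixed points of the continuous map $x\mapsto(\Pi_{X_i}[x_i-F_i(x)])_i$, so one exists by Brouwer's theorem. We fix an NE $x^*$ and write
$$d(y)=\big(\|y_1-x_1^*\|,\dots,\|y_N-x_N^*\|\big)^T .$$
The rate bounds below hold for any choice of $x^*$, so they also prove that it is unique.

For $z\in X_i$ and $y\in X$, write
$$F_i(z,y_{-i})=[F_i(z,y_{-i})-F_i(x_i^*,y_{-i})]+[F_i(x_i^*,y_{-i})-F_i(x^*)]+F_i(x^*).$$
Apply strong monotonicity to the first term, the Lipschitz bounds to the second, and the optimality of $x_i^*$ to the third. This gives the standard inequality (cf. [9, eq. (17)])
$$(z-x_i^*)^TF_i(z,y_{-i})\ \ge\ \|z-x_i^*\|\Big(\zeta_i\|z-x_i^*\|-\sum_{j\ne i}\zeta_{ij}d_j(y)\Big).\tag{1}$$

For a proximal parameter $\mu>0$, the matrix $\Gamma$ of [1, 2] has entries
$$\gamma_{ii}=\frac{\mu}{\mu+\zeta_i},\qquad \gamma_{ij}=\frac{\zeta_{ij}}{\mu+\zeta_i}\quad(j\neq i).$$
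A random profile $x$ is an $\epsilon$-NE$_2$ if $\mathbb E\|x-x^*\|\le\epsilon$, and an $\epsilon$-NE$_\infty$ if $\max_i\mathbb E\|x_i-x_i^*\|\le\epsilon$.

### 2.2 Background on the SA scheme

In every scheme, player $i$ responds to a profile $y\in X$ by setting $z_1=y_i$ and
$$z_{t+1}=\Pi_{X_i}\Big[z_t-\frac{g_t+\mu(z_t-y_i)}{\mu(t+1)}\Big],\qquad g_t=\nabla_{x_i}\psi_i(z_t,y_{-i};\xi^t).\tag{SA}$$
A *run of length $j$* returns $z_j$ and is charged $j$ SG steps. The profile and the length are fixed before the run starts. Samples are fresh: given everything that precedes its draw, $g_t$ has mean $F_i(z_t,y_{-i})$ and mean squared norm at most $M_i^2$. As in [1], put
$$Q_i=2M_i^2/\mu^2+2D_{X_i}^2 .$$

## 3 A Synchronous Inexact Proximal BR Scheme

### 3.1 Description of algorithm

**Algorithm 1.** Choose $x_0\in X$ and $\eta\in(0,1)$. At iteration $k\ge0$, each player $i$ obtains $x_{i,k+1}$ from a run of (SA) with $y=x_k$ and length $\lceil Q_i\eta^{-2(k+1)}\rceil$.

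**Assumption 2.** $a:=\|\Gamma\|<1$.

### 3.2 Rate of convergence

The following estimate is the only fact about (SA) that the three analyses use.

**Lemma 1 (Approaching a ball).** *Let Assumption 1 hold. Fix $y\in X$ and put $r=(\Gamma d(y))_i$. Then the iterates of (SA) satisfy*
$$\mathbb E\big[(\|z_t-x_i^*\|-r)_+^2\big]\le Q_i/t\qquad\text{for all }t\ge1 .$$

**Proof.** Let $\pi_t$ be the point nearest to $z_t$ in the closed ball with center $x_i^*$ and radius $r$. Put $\Delta_t=\|z_t-\pi_t\|=(\|z_t-x_i^*\|-r)_+$. The point $\pi_t$ lies on the segment from $x_i^*$ to $z_t$, hence in $X_i$. We can rewrite (SA) as
$$z_{t+1}=\Pi_{X_i}\Big[\frac{t\,z_t+(y_i-g_t/\mu)}{t+1}\Big].$$
Put $v_t=y_i-\pi_t-g_t/\mu$. Since $\Pi_{X_i}$ is nonexpansive and fixes $\pi_t$,
$$(t+1)^2\Delta_{t+1}^2\le(t+1)^2\|z_{t+1}-\pi_t\|^2\le t^2\Delta_t^2+2t\,(z_t-\pi_t)^Tv_t+\|v_t\|^2.\tag{2}$$

Let $\mathbb E_t$ denote expectation given everything before the draw of $g_t$. Then $\mathbb E_t\|v_t\|^2\le 2D_{X_i}^2+2M_i^2/\mu^2=Q_i$. The middle term of (2) vanishes if $\Delta_t=0$. Otherwise $\pi_t=x_i^*+ru$ and $z_t=\pi_t+\Delta_tu$ for a unit vector $u$, and (1) gives
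$$\begin{aligned}\mu\,u^T\mathbb E_t[v_t]&=\mu\,u^T(y_i-x_i^*)-\mu r-u^TF_i(z_t,y_{-i})\\&\le\mu\,d_i(y)+\sum_{j\ne i}\zeta_{ij}d_j(y)-(\mu+\zeta_i)r=0,\end{aligned}$$
where the last equality is the definition of $r$. Thus $(t+1)^2\mathbb E\Delta_{t+1}^2\le t^2\mathbb E\Delta_t^2+Q_i$. Since $\Delta_1^2\le D_{X_i}^2\le Q_i$, summing gives $t^2\mathbb E\Delta_t^2\le tQ_i$. $\square$

We apply the lemma conditionally on the history at the start of a run. A run of length at least $Q_i/\alpha^2$ then returns a point $z$ with
$$\|z-x_i^*\|\le(\Gamma d(y))_i+w,\qquad w\ge0,\qquad \mathbb E[w^2\mid\text{history}]\le\alpha^2.\tag{3}$$
We write $w_{i,k}$ for this excess at iteration $k$, with $w_{i,k}=0$ if player $i$ does not update, and $w_k=(w_{i,k})_i$.

**Remark 1.** The schemes in [1] are specified by a tolerance $\alpha$ relative to the proximal best response
$$\hat x=\arg\min_{z\in X_i}\Big\{f_i(z,y_{-i})+\frac\mu2\|z-y_i\|^2\Big\}.$$
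A run of length at least $Q_i/\alpha^2$ meets that tolerance. Indeed, repeat the proof with $\pi_t\equiv\hat x$. Monotonicity and the optimality of $\hat x$ give
$$\mu(z_t-\hat x)^T\mathbb E_t[v_t]\le-(z_t-\hat x)^T\big(F_i(\hat x,y_{-i})+\mu(\hat x-y_i)\big)\le0,$$
so $\mathbb E\|z_t-\hat x\|^2\le Q_i/t$, the classical SA estimate (cf. [10]). This confirms that the algorithms here are those of [1]. It is not used in the proofs below.

**Proposition 1 (Geometric rate).** *Let Assumptions 1 and 2 hold, let $\mathbb E\|x_0-x^*\|\le\sqrt N\,C$, and put $c=\max\{a,\eta\}$. Then Algorithm 1 satisfies*
$$u_k:=\mathbb E\|x_k-x^*\|\le\sqrt N\Big(Ca^k+\sum_{l=1}^ka^{k-l}\eta^l\Big)\le\sqrt N(C+k)c^k.\tag{4}$$

**Proof.** By (3), $d(x_{k+1})\le\Gamma d(x_k)+w_k$ and $\mathbb E\|w_k\|^2\le N\eta^{2(k+1)}$. Taking norms and expectations gives $u_{k+1}\le au_k+\sqrt N\eta^{k+1}$, and iterating gives (4). $\square$

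### 3.3 Overall iteration complexity analysis

The conversion of a rate into a step count is carried out in [1] separately for each scheme. We do it once.

**Lemma 2.** *Let $0<c<1<\theta$.*

*(a) If $q\in(c,1)$ and $D\ge1/(e\ln(q/c))$, then $kc^k\le Dq^k$ for all $k\ge0$.*

*(b) Suppose that the error at iteration $k$ is at most $Rq^k$, with $q\in(0,1)$, and that the expected number of steps in iteration $k$ is at most $1+H\theta^k$, with $H>0$. Then an error of at most $\epsilon\in(0,R]$ is reached after an expected number of steps no greater than*
$$\frac{H\theta}{\theta-1}\Big(\frac R\epsilon\Big)^{\frac{\ln\theta}{\ln(1/q)}}+\Big\lceil\frac{\ln(R/\epsilon)}{\ln(1/q)}\Big\rceil.\tag{5}$$

*(c) Let $s=\ln\theta/\ln(1/c)$ and $\delta>0$. For $q=c^{s/(s+\delta)}$,*
$$\frac{\ln\theta}{\ln(1/q)}=s+\delta,\qquad \frac1{e\ln(q/c)}=\frac{1+s/\delta}{e\ln(1/c)} .$$

**Proof.** (a) Apply $ve^{-v}\le1/e$ with $v=k\ln(q/c)$.

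(b) Let $K$ be the ceiling in (5), so that $Rq^K\le\epsilon$. Iterations $0,\dots,K-1$ cost at most $K+H\theta^K/(\theta-1)$, and $\theta^K\le\theta(R/\epsilon)^{\ln\theta/\ln(1/q)}$.

(c) Here $\ln(1/q)=\frac{s}{s+\delta}\ln(1/c)$ and $\ln(q/c)=\frac{\delta}{s+\delta}\ln(1/c)$. $\square$

If $\epsilon>R$, the starting point is already accurate enough, so we always assume $\epsilon\le R$. We can now prove the main theorem of [1].

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathbb E\|x_0-x^*\|\le\sqrt N\,C$. Put $c=\max\{a,\eta\}$, take $q\in(c,1)$, and set $D=1/(e\ln(q/c))$.*

*(a) (Overall iteration complexity) Algorithm 1 reaches an $\epsilon$-NE$_2$ after player $i$ has taken at most*
$$\ell_i(\eta)=\frac{Q_i}{\eta^4\ln(1/\eta^2)}\Big(\frac{\sqrt N(C+D)}{\epsilon}\Big)^{\frac{\ln(1/\eta^2)}{\ln(1/q)}}+\Big\lceil\frac{\ln(\sqrt N(C+D)/\epsilon)}{\ln(1/q)}\Big\rceil\tag{6}$$
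*projected SG steps.*

*(b) (Bounds on complexity) The expression (6) is $\Omega(1/\epsilon^2)$. If $\eta=a$ and $\delta>0$, then $q=a^{2/(2+\delta)}$ gives $D=\frac{1+2/\delta}{e\ln(1/a)}$ and*
$$\ell_i(a)=\frac{Q_i}{a^4\ln(1/a^2)}\Big(\frac{\sqrt N(C+D)}{\epsilon}\Big)^{2+\delta}+\Big\lceil\frac{2+\delta}{2\ln(1/a)}\ln\frac{\sqrt N(C+D)}{\epsilon}\Big\rceil .$$

**Proof.** (a) By (4) and Lemma 2(a), $u_k\le\sqrt N(C+D)q^k$. Apply Lemma 2(b) with $H=Q_i\eta^{-2}$ and $\theta=\eta^{-2}$, and use $\theta-1\ge\ln\theta$.

(b) The exponent in (6) exceeds 2 because $q>\eta$. The rest is Lemma 2(c) with $s=2$. $\square$

**Corollary 1.** *If in addition $\eta\in(a,1)$, then the bound (6) holds with $q=\eta$ and $D=\eta/(\eta-a)$. It is then $\mathcal O(N/\epsilon^2)$.*

**Proof.** The sum in (4) is at most $\eta^k/(1-a/\eta)$, so $u_k\le\sqrt N(C+D)\eta^k$. Apply Lemma 2(b) as before. $\square$

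**Remark 2.** The statement in [1] assumes $\mathbb E\|x_{i,0}-x_i^*\|\le C$ for each $i$, and its proof infers $\mathbb E\|x_0-x^*\|\le\sqrt N\,C$.

**(i)** The inference is valid if $x_0$ is deterministic, or more generally if $\mathbb E\|x_{i,0}-x_i^*\|^2\le C^2$.

**(ii)** First moments alone give $\mathbb E\|x_0-x^*\|\le NC$, so Theorem 1 applies with $\sqrt N\,C$ in place of $C$. Moreover, $(\sqrt N\,C+k)c^k\le(C+D)q^k$ for large $k$. Hence (6) holds unchanged for all sufficiently small $\epsilon$.

**(iii)** First moments alone do not give (6) for every $\epsilon$. Take $f_i=x_i^2/2$ on $X_i=[0,N]$, exact gradients, $\mu=1$, and $\eta=a=1/2$. Then $x_k=2^{-k}x_0$. Let $x_0$ be $N$ times a uniformly chosen coordinate vector, so that $C=1$. For $\epsilon=\sqrt N(1+D)$, the bound (6) equals $16Q_i/\ln4$. For large $N$, however, the last iteration needed to reach this accuracy has length at least $Q_iN/(1+D)^2$.

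## 4 A Randomized Inexact Proximal BR Algorithm

### 4.1 Algorithm description

From here on, $\beta_{i,k}$ is the number of updates made by player $i$ in iterations $0,\dots,k$.

**Algorithm 2.** At iteration $k$, indicators $\chi_{i,k}\in\{0,1\}$ are drawn. If $\chi_{i,k}=1$, player $i$ obtains $x_{i,k+1}$ from a run of (SA) with $y=x_k$ and length $\lceil Q_i\eta^{-2\beta_{i,k}}\rceil$. Otherwise $x_{i,k+1}=x_{i,k}$.

**Assumption 3.** $\mathbb P(\chi_{i,k}=1)=p_i>0$, and $\chi_{i,k}$ is independent of the history $\mathcal F_k$ before iteration $k$.

Let $p_{\min}$ and $p_{\max}$ be the smallest and largest $p_i$. Following [1], define
$$\tilde a^2=1-p_{\min}(1-a^2),\qquad \tilde\eta^2=1-p_{\min}(1-\eta^2),\qquad \tilde\eta_0^{-2}=1+p_{\max}(\eta^{-2}-1).$$
Also put $\|v\|_P^2=\sum_iv_i^2/p_i$ for $v\in\mathbb R^N$, and $\widetilde C=C(N^{-1}\sum_ip_i^{-1})^{1/2}$.

### 4.2 Rate of convergence

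**Proposition 2.** *Let Assumptions 1–3 hold, let $\mathbb E\|d(x_0)\|_P\le\sqrt N\,\widetilde C$, and put $c=\max\{\tilde a,\tilde\eta\}$. Then Algorithm 2 satisfies*
$$\mathbb E\|x_k-x^*\|\le\sqrt{Np_{\max}}\,\big(\widetilde C+k\eta/\tilde\eta\big)c^k .$$

**Proof.** The variables $\chi_{i,0},\dots,\chi_{i,k}$ are independent, so for $b>0$,
$$\mathbb E[\chi_{i,k}\,b^{\beta_{i,k}}]=p_ib\,(1-p_i+p_ib)^k.\tag{7}$$
By (3) and (7) with $b=\eta^2$, we have $\mathbb E\|w_k\|_P^2\le N\eta^2\tilde\eta^{2k}$.

Write $d=d(x_k)$. Let $h_i=(\Gamma d)_i$ if $\chi_{i,k}=1$, and $h_i=d_i$ otherwise. Then $d(x_{k+1})\le h+w_k$ by (3). Since $\|d\|^2\ge p_{\min}\|d\|_P^2$,
$$\mathbb E\big[\|h\|_P^2\mid\mathcal F_k\big]=\|d\|_P^2-\|d\|^2+\|\Gamma d\|^2\le\tilde a^2\|d\|_P^2 .$$
By the triangle and Jensen inequalities, $U_k=\mathbb E\|d(x_k)\|_P$ satisfies $U_{k+1}\le cU_k+\sqrt N(\eta/\tilde\eta)c^{k+1}$. Divide by $c^{k+1}$, sum, and use $\|d\|\le\sqrt{p_{\max}}\,\|d\|_P$. $\square$

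### 4.3 Overall iteration complexity

**Theorem 2.** *Under the hypotheses of Proposition 2, take $q\in(c,1)$ and set $D=1/(e\ln(q/c))$ and $R=\sqrt{Np_{\max}}(\widetilde C+D\eta/\tilde\eta)$. The expected number of projected SG steps that player $i$ takes to reach an $\epsilon$-NE$_2$ is at most*
$$\frac{p_iQ_i}{\eta^2(1-\tilde\eta_0^2)}\Big(\frac R\epsilon\Big)^{\frac{\ln(1/\tilde\eta_0^2)}{\ln(1/q)}}+\Big\lceil\frac{\ln(R/\epsilon)}{\ln(1/q)}\Big\rceil.\tag{8}$$
*If $\eta=a$, then for any $\delta>0$ one can choose $q$ so that the exponent is $2\ln\tilde\eta_0/\ln\tilde\eta+\delta$.*

**Proof.** By Proposition 2 and Lemma 2(a), the error is at most $Rq^k$. By (7) with $b=\eta^{-2}$, the expected cost of iteration $k$ is at most $1+p_iQ_i\eta^{-2}\tilde\eta_0^{-2k}$. Lemma 2(b) with $\theta=\tilde\eta_0^{-2}$ gives (8). If $\eta=a$, then $c=\tilde\eta$, and Lemma 2(c) gives the exponent. $\square$

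**Remark 3.** In place of $1-\tilde\eta_0^2$, the two bounds of [1, Theorem 2] have $v\ln(1/v)$, with $v=\tilde\eta_0^2$ and $v=\tilde\eta^2$ respectively. Bound (8) implies both, because $v\ln(1/v)\le1-v$ and $\tilde\eta_0\le\tilde\eta$. The latter follows from the convexity of $1/v$, which gives $\tilde\eta^{-2}\le1+p_{\min}(\eta^{-2}-1)$. Parts (i) and (ii) of Remark 2 apply equally to the starting condition here.

## 5 An Asynchronous Inexact Proximal BR Algorithm

### 5.1 Algorithm design

**Algorithm 3.** At iteration $k$, each player $i$ in a set $I_k$ obtains $x_{i,k+1}$ from a run of (SA) of length $j_{i,k}$ with the delayed profile $y=(x_{j,k-\tau_{ij}(k)})_j$. The other players keep their strategies.

**Assumption 4.** The sets $I_k$ are deterministic, and each player belongs to at least one of any $B_1$ consecutive sets. The delays may be random. They satisfy $\tau_{ii}(k)=0$ and $0\le\tau_{ij}(k)\le\min\{k,B_2\}$.

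**Assumption 5.** $\zeta_i>\sum_{j\ne i}\zeta_{ij}$ for all $i$, so that $a_\infty:=\max_i\sum_j\gamma_{ij}<1$.

For $i\in I_k$,
$$(k+1)/B_1\le\lfloor k/B_1\rfloor+1\le\beta_{i,k}\le k+1.\tag{9}$$
Under the *cyclic rule*, the players update one at a time in a fixed order. Then $B_1=N$ and $\beta_{i,k}\le1+k/N$. Put $\theta=\eta^{-2}$ in general, or $\theta=\eta^{-2/N}$ under the cyclic rule. We allow any deterministic lengths with
$$Q_i\eta^{-2\beta_{i,k}}\le j_{i,k}\le\lceil Q_i\eta^{-2}\theta^k\rceil.\tag{10}$$
The lengths used in [1] are the largest ones allowed by (10).

We call the delays *exogenous* if their whole sequence is drawn in advance, independently of $x_0$. Deterministic delays are a special case.

### 5.2 Rate of convergence

**Lemma 3.** *Let $c\in(0,1)$ satisfy $c^{B_1+B_2}\ge a_\infty$. Let $v_{i,k}$ and $\sigma_k$ be nonnegative numbers such that $v_{i,0}\le S_0$, $v_{i,k+1}=v_{i,k}$ for $i\notin I_k$, and*
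$$v_{i,k+1}\le a_\infty\max_j\ \max_{(k-B_2)_+\le m\le k}v_{j,m}+\sigma_k\qquad\text{for }i\in I_k.\tag{11}$$
*Then $v_{i,k}\le S_k\,c^{k+1-B_1}$ for all $i$ and $k$, where $S_k=S_0+\sum_{l<k}\sigma_l\,c^{-l-1}$.*

**Proof.** We use induction on $k$. If player $i$ has not updated before iteration $k$, then $k\le B_1-1$ and $v_{i,k}\le S_0$, which suffices. Otherwise its last update was at some $l$ with $k-B_1\le l<k$. Since $S_k$ is nondecreasing,
$$v_{i,k}=v_{i,l+1}\le c^{B_1+B_2}\,S_l\,c^{\,l-B_2+1-B_1}+\sigma_l=S_{l+1}c^{\,l+1}\le S_k\,c^{k+1-B_1}.\qquad\square$$

**Proposition 3.** *Let Assumptions 1, 4, and 5 hold, and let $\mathbb E\|x_{i,0}-x_i^*\|\le C$ for all $i$. Put $n'=B_1(1+\lceil B_2/B_1\rceil)$ and $c=\max\{a_\infty,\eta\}^{1/n'}$. Then Algorithm 3 satisfies the following.*

*(a) For exogenous delays, $\max_i\mathbb E\|x_{i,k}-x_i^*\|\le(C+k)\,c^{k+1-B_1}$.*

*(b) For arbitrary delays, the same bound holds with $C'+\lambda k$ in place of $C+k$, where $\lambda=(1-\eta^2)^{-1/2}$ and $C'=(C+\lambda)/(1-a_\infty)$.*

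**Proof.** Since $n'\ge B_1+B_2$, we have $c^{B_1+B_2}\ge a_\infty$ and $\eta\le c^{B_1}$. By (9), $\eta^{\beta_{i,k}}\le c^{k+1}$ for $i\in I_k$.

(a) After conditioning on the delays, we may treat them as deterministic. By (3), the numbers $v_{i,k}=\mathbb E\|x_{i,k}-x_i^*\|$ satisfy (11) with $\sigma_k=c^{k+1}$. Apply Lemma 3 with $S_0=C$.

(b) Take instead $v_{i,k}=\mathbb E\sup_{m\ge k}\|x_{i,m}-x_i^*\|$, which is finite because $X_i$ is compact. If $i\notin I_k$, then $v_{i,k+1}=v_{i,k}$. If $i\in I_k$, every $x_{i,m}$ with $m>k$ comes from an update at some time $l\ge k$, and that update reads only iterates with index at least $(k-B_2)_+$. Moreover,
$$\mathbb E\sup_{l\ge k}w_{i,l}\le\Big(\sum_{l\ge k}\mathbb E\,w_{i,l}^2\Big)^{1/2}\le\lambda\,\eta^{\beta_{i,k}} .$$
So (3) gives (11) with $\sigma_k=\lambda c^{k+1}$. Applying (11) at the first update of player $i$, and using $v_{j,m}\le v_{j,0}$, we get $v_{i,0}\le C+a_\infty\max_jv_{j,0}+\lambda$. Hence $v_{i,0}\le C'$ for all $i$. Apply Lemma 3 with $S_0=C'$. $\square$

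### 5.3 Overall iteration complexity analysis

**Theorem 3.** *Under the hypotheses of Proposition 3, take $q\in(c,1)$ and $D\ge1/(e\ln(q/c))$. Put $R=c^{1-B_1}(C+D)$ for exogenous delays, and $R=c^{1-B_1}(C'+\lambda D)$ for arbitrary delays.*

*(a) Algorithm 3 reaches an $\epsilon$-NE$_\infty$ after player $i$ has taken at most*
$$\frac{Q_i\,\theta}{\eta^2\ln\theta}\Big(\frac R\epsilon\Big)^{\frac{\ln\theta}{\ln(1/q)}}+\Big\lceil\frac{\ln(R/\epsilon)}{\ln(1/q)}\Big\rceil\tag{12}$$
*projected SG steps.*

*(b) Let $\eta=a_\infty$ and $\delta>0$. Put $s=2B_1(1+\lceil B_2/B_1\rceil)$ in general, or $s=2(1+\lceil B_2/N\rceil)$ under the cyclic rule. Then one can choose $q$ so that (12) holds with exponent $s+\delta$ and $D=\frac{n'(1+s/\delta)}{e\ln(1/\eta)}$.*

**Proof.** (a) By Proposition 3 and Lemma 2(a), the error is at most $Rq^k$. By (10), Lemma 2(b) applies with $H=Q_i\eta^{-2}$. Finally, use $\theta-1\ge\ln\theta$.

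(b) Here $\ln(1/c)=\ln(1/\eta)/n'$, so $\ln\theta/\ln(1/c)=s$. Apply Lemma 2(c). $\square$

**Remark 4.** **(i)** With $R=c^{1-B_1}(C+D)$, the ratio $\epsilon/R$ is the quantity $\hat\epsilon$ of [1, Theorem 3]. For the two values of $\theta$, (12) is then exactly the bound $\ell_i^{(1)}$ of that theorem and the bound $\ell_i^{(2)}$ of [1, Corollary 3]. Part (b) is their specialization [1, Theorem 4]. The formulas for the rescaled accuracy displayed in that theorem appear to contain misprints, and we use the definitions on which its proof relies.

**(ii)** The proof in [1, Appendix C] bounds the mean error of a randomly delayed iterate by the largest mean error in the delay window. This step is valid for exogenous delays, but it can fail if the delays depend on the iterates. Proposition 3(b) covers that case. Since $(C'+\lambda k)c^k\le(C+D)q^k$ for large $k$, the bounds of [1] hold unchanged for arbitrary delays once $\epsilon$ is sufficiently small.

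The dependence of the exponent on $B_1$ and $B_2$ can be removed by the choice of $\eta$.

**Corollary 2.** *Under the hypotheses of Proposition 3, let $j_{i,k}=\lceil Q_i\eta^{-2(k+1)}\rceil$ and $c_0:=a_\infty^{1/(B_1+B_2)}<\eta<1$. Then each player needs $\mathcal O(1/\epsilon^2)$ projected SG steps to reach an $\epsilon$-NE$_\infty$, whether or not the delays are exogenous.*

**Proof.** Now $\mathbb E\,w_{i,l}^2\le\eta^{2(l+1)}$, so the proof of Proposition 3(b) gives (11) with $\sigma_k=\lambda\eta^{k+1}$. Lemma 3, with $c_0$ in place of $c$, bounds the error by
$$c_0^{1-B_1}\Big(C'+\frac{\lambda\eta}{\eta-c_0}\Big)\eta^k .$$
Apply Lemma 2(b) with $q=\eta$ and $\theta=\eta^{-2}$. $\square$

## 6 Two-stage Recourse

In [1, Section 6], the cost of player $i$ contains a further convex term $\phi_i(x_i)$, the sum of a first-stage cost and an expected recourse cost. Let $x^*$ be an NE of this game, and let $\nu\in\partial\phi_i(z)$ for some $z\in X_i$. The subgradient inequality and the optimality of $x_i^*$ give
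$$(z-x_i^*)^T\big(F_i(x^*)+\nu\big)\ge(z-x_i^*)^TF_i(x^*)+\phi_i(z)-\phi_i(x_i^*)\ge0 .$$
So (1) holds with $F_i(z,y_{-i})+\nu$ in place of $F_i(z,y_{-i})$.

Suppose that $g_t$ also includes the first-stage gradient, of norm at most $M_c$, and an unbiased recourse subgradient, of mean squared norm at most $M_s^2$. The proof of Lemma 1 then goes through with
$$Q_i=4(M_i^2+M_c^2+M_s^2)/\mu^2+4D_{X_i}^2,$$
which is the constant given in [1]. Theorems 1–3 follow as before.

## 7 Concluding Remarks

The complexity bounds of [1] follow from one property of the inner solver: after $t$ steps, its root-mean-square distance to a ball around the equilibrium strategy is at most $\sqrt{Q_i/t}$, and the radius of the ball is given by $\Gamma$. Convexity and smoothness of the costs enter only through the existence of $x^*$ and inequality (1). With the same feasible sets, sampling conditions, and conditions on $\Gamma$, the bounds therefore hold for any gradient field that satisfies (1) at some point $x^*\in X$.

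## References

[1] J. Lei, U. V. Shanbhag, J.-S. Pang, and S. Sen, "On synchronous, asynchronous, and randomized best-response schemes for computing equilibria in stochastic Nash games," arXiv:1704.04578. Journal version: *Mathematics of Operations Research*, vol. 45, pp. 157–190, 2020.

[2] F. Facchinei and J.-S. Pang, "Nash equilibria: the variational approach," in *Convex Optimization in Signal Processing and Communications*, Cambridge University Press, 2009.

[3] J. Lei and U. V. Shanbhag, "Distributed variable sample-size gradient-response and best-response schemes for stochastic Nash equilibrium problems over graphs," arXiv:1811.11246, 2018.

[4] Z. Xiao and U. V. Shanbhag, "Equilibrium invariance, proximality, and surrogation: Moreau-smoothed best-response pathways in stochastic nonsmooth games," arXiv:2603.00934, 2026.

[5] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, pp. 1–8, 1956.

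[6] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM Journal on Optimization*, vol. 25, pp. 1221–1248, 2015. Part II, "Mean-square and linear convergence," arXiv:1704.08083.

[7] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[8] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees," arXiv:2109.04522, 2021.

[9] Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson, "First- and zeroth-order learning in asynchronous games," arXiv:2508.09111, 2025.

[10] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, pp. 1574–1609, 2009.
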